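# Coding Non-Stationary Hidden Markov Sources at Every Step without Mixing Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Detectors of change points and outliers read the code length at particular times, so they need a code that is accurate at each step and not only on average. We construct such a code for hidden Markov sources, given a bound $k$ on the number of states. Suppose that during the last $\tau$ steps the law of the next letter and state has stayed within squared Hellinger distance $\eta$ of some fixed kernel. Then the expected redundancy of the $n$-th letter is at most $\eta+1/(\tau+1)$ times a polynomial in $k$, the alphabet size and $\ln n$. The code knows neither $\tau$ nor $\eta$. The earlier data are arbitrary, and no stationarity, mixing, positivity or identifiability is assumed. For drift at rate $\delta$ the bound gives the optimal power $\delta^{2/3}$. The general code takes polynomial time only for fixed $k$ and a fixed alphabet, using a shared random seed. For binary sources with known, observable contexts, a logarithmic number of discounted counters per context gives a bound of the same form, while a single discount rate cannot beat order $\delta^{1/2}$.

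*Keywords:* non-stationary sources, hidden Markov models, one-step redundancy, discounting, change point, outlier

## 1 Introduction

A common way to monitor a time series is to compress it online and raise an alarm when the code lengths grow (Yamanishi and Takeuchi 2002). Sunehag, Shao and Hutter (2012) identified what this method requires: the excess code length at a given step must be small whenever the source has recently changed little. They proved such a bound for the Krichevsky-Trofimov (KT) estimator on a window of $\tau$ independent bits. If the Bernoulli parameter stays in an interval of Kullback-Leibler diameter $\eta$, away from 0 and 1, the redundancy of the next bit is at most $\eta+O(1/\tau)$. Their intended applications were sources with memory that drift and occasionally jump.

Memory creates three difficulties. A source that mixes slowly may reach an unfamiliar state just when we ask for a prediction. The right window is unknown, and a model learned before a change may fit all the recent letters and still be wrong about the next one. Finally, if the state is hidden, small errors in the transition probabilities may accumulate in the filter. Bounds on total redundancy settle none of these points, because they allow the whole loss to fall on the step of interest.

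We prove that, up to factors polynomial in the number of states, the alphabet size and $\ln n$, the bound $\eta+1/\tau$ holds for **all hidden Markov sources with a given number of states, at every step, and for all windows simultaneously** (Theorem 1). The perturbations may be chosen by an adversary who sees the past letters and hidden states and knows when the prediction will be tested. Drift, jumps and outliers are special cases (Corollary 8).

The main idea is that a finite-state model cannot time its mistakes. If a model was chosen $\ell$ steps ago and has fitted the data since, its expected error now is about $1/\ell$. Our code therefore maintains several learners that rarely change their model, and follows the one that has kept its model longest. The same principle limits the effect of old perturbations on the present prediction.

**Related work.** For independent observations, choosing a window from the data is well understood. The method goes back to Lepski (1990), and guarantees under unknown drift are given by Hanneke et al. (2015), Mazzetto and Upfal (2023) and Huang and Wang (2023).

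The closest results for sources with memory assume stationarity. Han et al. (2023) determined the order of the minimax one-step redundancy of stationary Markov chains without mixing assumptions. Han et al. (2024) treated stationary hidden Markov sources, where it is $O(\ln n/n)$ for bounded numbers of states and letters. Sharan et al. (2018) showed that a short window predicts a hidden Markov source well on average over time. We borrow from these papers the device of averaging over the start of the window.

The theory of locally stationary chains (Truquet 2019) and the uniform robustness bounds for filters of Le Gland and Oudjane (2004) and Chigansky and van Handel (2007) rely on mixing. Work on piecewise stationary sources, such as Willems (1996), Veness et al. (2013) and Gafni et al. (2026), bounds cumulative loss. We know of no earlier one-step bound without mixing for hidden Markov sources that drift or that change at unknown times.

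## 2 Windowed Coding for Non-Stationary Hidden Markov Sources

The letters $x_1,x_2,\dots$ come from an alphabet of size $A\ge2$. We write $x_{u:v}=x_u\cdots x_{v-1}$ and $x_{<n}=x_{1:n}$. Let $p_n$ be the true law of $x_n$ given $x_{<n}$, and let $\hat p_n$ be the law used by the code. The one-step redundancy is
$$R_n=\mathbb E\,KL(p_n\|\hat p_n).$$

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. For finite measures, put $h^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. Then $h$ is a metric that does not increase under taking marginals. Its square is jointly convex and is at most both $\|p-q\|_1$ and $\sum(p-q)^2/q$. For probability vectors we have $h^2\le\min(2,KL)$, and (Yang and Barron 1998)
$$KL(p\|q)\le(2+\ln M)\,h^2(p,q)\qquad\text{if } p\le Mq. \tag{1}$$

A *kernel* $T$ assigns to each state $z\in\{1,\dots,k\}$ a law $T(z;x,z')$ for the next letter and state. Let $T_z(y)$ be the probability that $T$, started at $z$, first emits the word $y$, and let $T_z(\cdot\mid y)$ be the law of the following letter. For a law $\beta$ on states, put $T_\beta=\sum_z\beta(z)T_z$.

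**Redundancy bound.** Consider any joint process of letters $x_t$ and hidden states $z_t\in\{1,\dots,k\}$. Let $\mathcal G_t$ be the history $(x_{<t},z_1,\dots,z_t)$. Step $t$ produces $(x_t,z_{t+1})$, and $P_t$ denotes its conditional law given $\mathcal G_t$.

We call the source *$(k,\eta,\tau)$-regular at time $n$* if there is a kernel $T$, possibly depending on $\mathcal G_{n-\tau}$, such that almost surely
$$h^2\big(P_t,\,T(z_t;\cdot)\big)\le\eta\qquad\text{for } n-\tau\le t\le n.$$
Nothing is assumed about earlier steps. Throughout, $W\ge1$ is an integer, the longest window considered, and
$$N=kA(W+1),\qquad \Lambda=\ln N.$$

**Theorem 1.** *There is a code, depending only on $k$, $A$ and $W$, with the following property. For every $n$, every $0\le\tau\le\min(W,n-1)$, every $\eta\ge0$ and every source that is $(k,\eta,\tau)$-regular at time $n$,*
$$R_n\lesssim k^7A^2\Lambda^5\Big(\frac1{\tau+1}+kA\Lambda^3\eta\Big).$$
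*Using $W=n$ at time $n$ gives a code that depends only on $k$ and $A$.*

**The code.** A *model* is a pair $M=(S,b)$, where $S$ is a kernel whose entries are multiples of $1/N$ and $b$ is a state. Write $M(y)=S_b(y)$. The set $\mathcal M$ of models satisfies $\ln|\mathcal M|\lesssim k^2A\Lambda$.

For every kernel $T$ and state $z$, there is a model with
$$M(y)\ge T_z(y)/e\qquad\text{for all } |y|\le W. \tag{2}$$
Indeed, round the entries of $\frac{W}{W+1}T$ up to multiples of $1/N$. The row sums are then at most 1, and the missing mass can be put anywhere.

Put $K_0=|\mathcal M|N^3$ and draw a uniformly random ordering of $\mathcal M$. A *track* started at time $s$ works as follows.

- A model $M$ is *alive* at time $t\ge s$ if
$$K_0\,M(x_{s:v})\ge M(x_{s:u})\,M'(x_{u:v})\qquad\text{for all } s\le u\le v\le t,\ M'\in\mathcal M. \tag{3}$$
All models are alive at time $s$, and the alive set can only shrink. Taking $u=s$ shows that an alive model gives the data positive probability.
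- The *leader* is the first alive model in the ordering, if there is one.
- The track *switches* at time $s$, and at each later time at which it acquires a new leader.

To predict $x_n$, run one track for each power of two $m\le\min(W+1,n)$. Start it at an independent uniform time in $\{n-m+1,\dots,n\}$. The track with $m=1$ always has a leader.

Among the tracks that have a leader at time $n$, **choose one whose last switch is earliest**. If it started at $s$ and its leader is $M$, put $q=M(\cdot\mid x_{s:n})$ and
$$\hat p_n=(1-1/N)\,q+1/(NA). \tag{4}$$
The ordering and the starting times form a *seed*, which is independent of the source. Expectations include the seed until we remove it in the proof of Theorem 1.

The analysis uses three lemmas. The first says that a model which fits the data cannot time its mistakes. What matters is that its bound does not depend on the initial law $\beta$.

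**Lemma 2.** *Let $T,S$ be kernels and $K\ge e^2$. There are numbers $e_j=e_j(T,S)\ge0$ with $\sum_{j\ge0}e_j\le e\,k^2\ln K$ such that, for all $j$, all states $a$ and all laws $\beta$,*
$$\sum_{|y|=j}T_a(y)\,\mathbf 1\{KS_\beta(y)\ge T_a(y)\}\;h^2\big(T_a(\cdot\mid y),S_\beta(\cdot\mid y)\big)\le e_j .$$

*Proof.* Write $H_{ab}(y)=h^2(T_a(\cdot\mid y),S_b(\cdot\mid y))$ and define
$$e_j=\sum_{a,b}\sum_{|y|=j}\min\{T_a(y),KS_b(y)\}\,H_{ab}(y).$$
The law $S_\beta(\cdot\mid y)$ is a mixture of the $S_b(\cdot\mid y)$ with weights $\beta(b)S_b(y)/S_\beta(y)$. When the indicator equals one, these weights are at most $\min\{1,KS_b(y)/T_a(y)\}$. Convexity gives the stated inequality.

To sum the $e_j$ we use Hellinger integrals in the standard way. Put $\alpha=1/\ln K\le1/2$. Since $p^{1-\alpha}q^\alpha\le(1-2\alpha)p+2\alpha\sqrt{pq}$, probability vectors satisfy $\sum p^{1-\alpha}q^\alpha\le1-\alpha h^2(p,q)$. Thus $\Phi_j=\sum_{|y|=j}T_a(y)^{1-\alpha}S_b(y)^\alpha$ satisfies $\Phi_0=1$ and
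$$\Phi_j-\Phi_{j+1}\ge\alpha\sum_{|y|=j}T_a(y)^{1-\alpha}S_b(y)^\alpha H_{ab}(y).$$
Finally, $\min\{T_a,KS_b\}\le e\,T_a^{1-\alpha}S_b^\alpha$. Sum over $j$, $a$ and $b$. □

An *$\ell$-run* of a kernel $T$ starts from any fixed word $x_{<n-\ell}$ and any fixed state $z_{n-\ell}$, and performs steps $n-\ell,\dots,n$ exactly according to $T$. We write $\mathbb P^\circ$ and $\mathbb E^\circ$ for its law and expectation. For $0\le j\le\ell$, put
$$p^{(j)}=T_{z_{n-j}}(\cdot\mid x_{n-j:n}),\qquad p^\circ=p^{(\ell)} .$$
So $p^\circ$ is the ideal prediction in the run, and $p^{(j)}$ is the prediction of an observer who is also told $z_{n-j}$.

Let $\pi_t$ be the law of $z_t$ given $x_{<t}$ in the run. Call time $t$ *misleading* if $\pi_t(z_t)<1/K$. This has probability at most $k/K$. Lemma 2 with $S=T$ and $\beta=\pi_{n-j}$ gives
$$\mathbb E^\circ\big[h^2(p^{(j)},p^\circ)\mid\mathcal G_{n-j}\big]\le e_j(T,T)\qquad\text{unless time } n-j \text{ is misleading.} \tag{5}$$

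We say that a code is *$B$-accurate* on an $\ell$-run if $\mathbb E^\circ h^2(p^\circ,\hat p_n)\le B/(\ell+1)$.

**Lemma 3.** *The code (4) is $B$-accurate on every $\ell$-run of every kernel, for all $\ell\le\min(W,n-1)$, with $B\lesssim k^7A^2\Lambda^4$.*

*Proof.* Take $K=eK_0$ and $L=\ln K\lesssim k^2A\Lambda$. Let $m$ be the largest power of two with $m\le\ell+1$, and call its track the *reference track*. It sees only letters of the run.

*The reference track survives.* Condition on its starting time $s$ and on $z_s$, and let $M$ satisfy (2) for $T$ and $z_s$. If (3) fails for a given triple $(u,v,M')$, then
$$M(x_{s:u})M'(x_{u:v})>(K_0/e)\,T_{z_s}(x_{s:v}).$$
The left side is a probability law on $x_{s:v}$, so this event has probability at most $e/K_0$. There are at most $|\mathcal M|N^2/4$ triples. Hence $M$ is alive at time $n$ except with probability $1/N$.

Let $F$ be the event that the reference track has a leader at time $n$ and that no time in $[n-\ell,n]$ is misleading. Then $\mathbb P^\circ(F^c)\le2/N$.

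*It is unlikely to switch at any given time.* Fix a word, and list the models in decreasing order of how long they stay alive on it. The $i$-th model can become leader only if it precedes the first $i-1$ in the random ordering. This has probability $1/i$. So the expected number of switches is at most $1+\ln|\mathcal M|\le L$. This is the familiar count for a randomized consistent learner (Maass 1991).

Let $c_z(d)$ be the probability that a track switches $d$ steps after its start when its letters have law $T_z$. It does not depend on the starting time, and $\sum_dc_z(d)\le L$. Bound the probability of each starting state by 1 and average over the starting time. For every $t$ this gives
$$\mathbb P^\circ(\text{the reference track switches at } t)\le\frac1m\sum_d\sum_zc_z(d)\le\frac{kL}m. \tag{6}$$

*An old leader is accurate.* Fix $t\in[n-\ell,n]$ and condition on the seed and on $\mathcal G_t$. Consider any track that has a leader $M=(S,b)$ at time $t$. This track may have started before the run. Let $q_M$ be the prediction of $M$ for $x_n$.

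Take $0\le j\le n-t$, and let $\beta$ be the law that $M$ assigns to its state at time $n-j$, given the letters seen by then. If $M$ is still alive at time $n$, then (2) and (3) give
$$KS_\beta(x_{n-j:n})\ge T_{z_{n-j}}(x_{n-j:n}).$$
Also $q_M=S_\beta(\cdot\mid x_{n-j:n})$. Compare both $p^\circ$ and $q_M$ with $p^{(j)}$, condition further on $\mathcal G_{n-j}$, and apply (5) and Lemma 2. We obtain
$$\mathbb E^\circ\big[h^2(p^\circ,q_M)\,\mathbf 1\{F,\ M\text{ alive at }n\}\mid\text{seed},\mathcal G_t\big]\le2e_j(T,T)+2e_j(T,S).$$
The left side does not depend on $j$. Averaging over $j$ bounds it by $4ek^2L/(n-t+1)$.

*Combining the bounds.* On $F$, let $t$ be the last switch of the reference track. The chosen track last switched no later than $t$. So $q$ comes from a model that led some track at time $t$ and is alive at time $n$.

Whether the reference track switches at a given $t$ is determined by the seed and $\mathcal G_t$. We may therefore sum over all its switching times and over the $O(\Lambda)$ tracks. By (6),
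$$\mathbb E^\circ h^2(p^\circ,q)\lesssim\frac1N+\sum_{t=n-\ell}^n\frac{kL}m\cdot\Lambda\cdot\frac{k^2L}{n-t+1}\lesssim\frac{k^3L^2\Lambda^2}{\ell+1}.$$
By convexity, the smoothing in (4) adds at most $2/N$. □

The next lemma passes from exact runs to perturbed sources. Perturbations made about $m$ steps ago change the likelihood by about $\sqrt{m\eta}$. By (5), their influence on the present prediction is damped by about $1/\sqrt m$. Each dyadic range of ages therefore costs about $\eta$.

**Lemma 4.** *Let the source be $(k,\eta,\tau)$-regular at time $n$ with kernel $T$, where $\tau\le\min(W,n-1)$. Consider a code, possibly with an independent seed, that satisfies $\hat p_n\ge N^{-2}$. Suppose that for every $\ell\le\tau$ it is $B$-accurate on the $\ell$-runs of every kernel $T^\circ$ with $T^\circ\le(1+\frac1{\ell+1})T$ entrywise. Then*
$$R_n\lesssim\Lambda\,(B+k^2\Lambda^2)\Big(\frac1{\tau+1}+kA\Lambda^3\eta\Big).$$

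*Proof.* Put $\kappa=c/\Lambda$, with a small absolute constant $c\le1/48$, and put $\rho=kA\eta/\kappa^2$. If $\rho>\kappa$, the claim follows from $R_n\le2\Lambda$. So assume $\rho\le\kappa$. Let $w=\min(\tau,\lfloor\kappa/\rho\rfloor)$, with $w=\tau$ if $\rho=0$.

*Step 1: remove rare transitions.* Call an entry of $T$ *common* if it exceeds $\eta/\kappa^2$, and *rare* otherwise. The rare entries of a row have total mass at most $\rho$. Delete them and renormalize to get $T^\circ$. For $\ell\le w$ we have $T^\circ\le T/(1-\rho)\le(1+\frac1{\ell+1})T$. Moreover,
$$h^2\big(P_t,T^\circ(z_t;\cdot)\big)\le2\eta+4\rho\le6\rho. \tag{7}$$
In particular, each step uses a rare entry with conditional probability at most $6\rho$.

On common entries, $|\sqrt{P_t/T}-1|\le\kappa$. So the ratio $r_t=P_t/T^\circ$, evaluated at a step drawn from $T^\circ$, satisfies
$$|r_t-1|\le3\kappa,\qquad 1-6\rho\le\mathbb E^\circ[r_t\mid\mathcal G_t]\le1,\qquad\mathbb E^\circ[(r_t-1)^2\mid\mathcal G_t]\le30\rho. \tag{8}$$
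The last bound follows from (7) and $(\sqrt{r_t}+1)^2\le5$.

*Step 2: split at the last rare transition.* For $n-w<u\le n$, let $E_u$ be the event that step $u-1$ is rare. Let $E_{n-w}$ be the sure event. The events "$E_u$ holds and steps $u,\dots,n-1$ are common" partition the sample space. Given $\mathcal G_u$, define
$$\nu(y,x)=\mathbb P(\text{steps }u,\dots,n-1\text{ are common},\ x_{u:n}=y,\ x_n=x\mid\mathcal G_u).$$
For a measure $\mu$ on pairs $(y,x)$ and a predictor $q$, let $\mu\circ q$ be the measure $\mu(y)q(x\mid y)$. Convexity of $KL$, followed by (1), gives
$$R_n\le(2+2\Lambda)\sum_{u=n-w}^n\mathbb E\big[\mathbf 1_{E_u}\,h^2(\nu,\nu\circ\hat p_n)\big]. \tag{9}$$

Fix $u$ and the history $\mathcal G_u$, and put $\ell=n-u$. We will show that, on average over the seed,
$$h^2(\nu,\nu\circ\hat p_n)\lesssim\frac B{\ell+1}+k^2\Lambda^3\rho+\frac1N. \tag{10}$$

*Step 3: change the measure.* Consider the $\ell$-run of $T^\circ$ from this history, and let $D_t=\prod_{u\le i<t}r_i$. This is a supermartingale under $\mathbb P^\circ$. On paths with only common steps, the true law of steps $u,\dots,n-1$ is $D_n\mathbb P^\circ$.

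Let $D'$ be $D$ stopped when it first leaves $[1/2,2]$, so that $1/3\le D'\le3$. By (8), each increment of $D'$ has size at most $6\kappa$, conditional mean in $[-12\rho,0]$ and conditional second moment at most $120\rho$. Since $\rho\ell\le\kappa$, the total drift is at most $1/4$ and the total conditional variance is at most $120\kappa$.

Freedman's (1975) inequality states that a martingale started at 0, with increments bounded by $b$ and total conditional variance at most $v$, reaches absolute value $a$ with probability at most $2\exp(-a^2/(2v+2ab))$. Apply it with $a=1/4$, $b=18\kappa$ and $v=120\kappa$. For small enough $c$, stopping has probability at most $1/N$. The supermartingale property then gives $\mathbb E^\circ|D_n-D'_n|\le6/N$.

Define $\nu'(y,x)=\mathbb E^\circ[D'_n\mathbf 1\{x_{u:n}=y,\ x_n=x\}]$. To pass from $\nu$ to $\nu'$, first replace $P_n$ by $T^\circ$ and then replace $D_n$ by $D'_n$. By (7),
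$$h^2(\nu,\nu')\lesssim\rho+1/N. \tag{11}$$
Also $\mathbb P^\circ(y)/3\le\nu'(y)\le3\mathbb P^\circ(y)$.

*Step 4: bound the effect on the last prediction.* For a random variable $G$, define
$$\Gamma_G(y,x)=\mathbb E^\circ\big[G\,(\mathbf 1\{x_n=x\}-p^\circ(x))\mid x_{u:n}=y\big],\qquad\|\Gamma_G\|^2=\mathbb E^\circ\sum_x\frac{\Gamma_G^2}{p^\circ(x)},$$
where terms with $p^\circ(x)=0$ vanish. The map $G\mapsto\Gamma_G$ is linear and sends constants to zero. Since $\nu'-\nu'\circ p^\circ=\mathbb P^\circ(y)\,\Gamma_{D'_n}$, we have
$$h^2(\nu',\nu'\circ p^\circ)\le3\|\Gamma_{D'_n}\|^2.$$

Write $D'_n-1=\sum_mG_m$, summing over the powers of two $m\le\ell$, where
$$G_m=D'_{n-m+1}-D'_{\max(u,\,n-2m+1)}.$$
Each $G_m$ spans at most $m$ steps. So $|G_m|\le3$ and $\mathbb E^\circ G_m^2\lesssim\rho m+(\rho m)^2\lesssim\rho m$.

For $0\le j<m$, the variable $G_m$ is determined by $\mathcal G_{n-j}$. The Markov property gives
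$$\Gamma_{G_m}(y,x)=\mathbb E^\circ\big[G_m\,(p^{(j)}(x)-p^\circ(x))\mid y\big].$$
Factor the difference as $(\sqrt{p^{(j)}}-\sqrt{p^\circ})(\sqrt{p^{(j)}}+\sqrt{p^\circ})$. Because $\mathbb E^\circ[p^{(j)}\mid y]=p^\circ$, the square of the second factor has conditional mean at most $4p^\circ(x)$. The Cauchy-Schwarz inequality, followed by (5) with $K=N^4$, yields
$$\|\Gamma_{G_m}\|^2\le4\,\mathbb E^\circ\big[G_m^2\,h^2(p^{(j)},p^\circ)\big]\le4\,e_j(T^\circ,T^\circ)\,\mathbb E^\circ G_m^2+72k/N^4 .$$
Averaging over $j<m$ gives $\|\Gamma_{G_m}\|^2\lesssim k^2\Lambda\rho+N^{-3}$. There are $O(\Lambda)$ values of $m$, so the triangle inequality gives
$$h^2(\nu',\nu'\circ p^\circ)\lesssim k^2\Lambda^3\rho+1/N. \tag{12}$$

*Step 5: sum up.* Apply the triangle inequality along the chain
$$\nu,\qquad\nu',\qquad\nu'\circ p^\circ,\qquad\nu'\circ\hat p_n,\qquad\nu\circ\hat p_n .$$
The first and last links are bounded by (11), and the second by (12). The square of the third has mean at most $3B/(\ell+1)$, by $B$-accuracy. This proves (10).

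Insert (10) into (9). Using $\mathbb P(E_u)\le6\rho$ for $u>n-w$ and $6\rho w\le1$, we get
$$R_n\lesssim\Lambda\Big(\frac B{w+1}+B\rho\Lambda+k^2\Lambda^3\rho+\frac1N\Big).$$
The lemma follows because $1/(w+1)\le1/(\tau+1)+\rho/\kappa$, both $\rho/\kappa$ and $\rho\Lambda$ are $O(kA\Lambda^3\eta)$, and $N\ge\tau+1$. □

*Proof of Theorem 1.* The code (4) satisfies $\hat p_n\ge N^{-2}$, so Lemmas 3 and 4 give the bound on average over the seed. Replace $\hat p_n$ by its average over the seed. The resulting code is deterministic, and by convexity its redundancy is no larger. □

**Remark 5.** If the encoder and decoder share the seed, the code (4) takes time polynomial in $W$ for fixed $k$ and $A$. The degree is of order $k^2A$. We have not optimized the powers of $k$, $A$ and $\Lambda$ in Theorem 1.

Lemma 4 also shows that the predictions of a slightly smoothed Bayes filter are robust, uniformly in time, for every kernel.

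**Corollary 6.** *Let $T$ be a known kernel and $0<\eta\le1/2$. Suppose $h^2(P_t,T(z_t;\cdot))\le\eta$ for all $t$. Put $S=(1-\eta)T+\eta/(kA)$, and predict by $\hat p_n=S_{\beta_0}(\cdot\mid x_{<n})$ with $\beta_0$ uniform. Then, for every $n$,*
$$R_n\lesssim k^3A\,\ln^6(kA/\eta)\,(\eta+1/n).$$

*Proof.* Take $W=\lceil1/\eta\rceil$ and $\tau=\min(W,n-1)$. The filter $\beta$ of $S$ always gives each state mass at least $1/N$, and $\hat p_n\ge1/N$. For $T^\circ$ as in Lemma 4, every state $a$ and every word with $|y|\le\ell$, we therefore have
$$S_\beta(y)\ge T^\circ_a(y)/(8eN).$$
So the indicator in Lemma 2 equals one when $K=N^4$. Together with (5), this gives
$$\mathbb E^\circ h^2(p^\circ,\hat p_n)\le2e_j(T^\circ,S)+2e_j(T^\circ,T^\circ)+4k/K$$
for each $j\le\ell$. Averaging over $j$ shows $B$-accuracy with $B\lesssim k^2\Lambda$. Apply Lemma 4. □

**Drifting sources.** We now specialize Theorem 1 to drift, outliers and jumps.

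**Definition 7.** *Kernels $T_t$, each determined by $\mathcal G_t$, drift at rate $\delta\in(0,1]$ if $h(T_t(z;\cdot),T_{t+1}(z;\cdot))\le\delta$ for all $z$ and $t$. They drift geometrically at rate $\delta$ if $e^{-\delta}T_t\le T_{t+1}\le e^\delta T_t$ entrywise.*

The second notion extends the geometric drift of Sunehag et al. (2012) to kernels. It implies the first, since $e^{\delta/2}-1\le\delta$.

**Corollary 8.** *Let $\tau<n$. Suppose that for $n-\tau\le t\le n$ the law $P_t$ is within total variation $\varepsilon$ of $T_t(z_t;\cdot)$, where the $k$-state kernels $T_t$ drift at rate $\delta$. Then the code of Theorem 1 with $W=n$ satisfies*
$$R_n\lesssim k^8A^3\Lambda^8\Big(\delta^{2/3}+\varepsilon+\frac1{\tau+1}\Big).$$
*If $\delta$ is known, the same bound holds with $W=\lceil\delta^{-2/3}\rceil$, and then $\Lambda$ does not depend on $n$.*

*Proof.* Let $w=\min(\tau,\lfloor\delta^{-2/3}\rfloor)$. The source is $(k,\,2w^2\delta^2+4\varepsilon,\,w)$-regular at time $n$, with kernel $T_{n-w}$. □

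Here $\tau$ is the time since the last jump, and $\varepsilon$ allows each letter to be an outlier with conditional probability at most $\varepsilon$.

**Lower bounds.** Standard two-point arguments show that the powers of $\eta$, $\tau$ and $\delta$ are optimal and that some logarithmic factor is needed. Part (c) is the usual price of adaptation (Lepski 1990, Brown and Low 1996).

**Proposition 9.** *The following hold for every binary code.*

*(a) For $\eta\le1$ and $\tau<n$, some $(1,\eta,\tau)$-regular source has $R_n\gtrsim\eta+1/(\tau+1)$.*

*(b) For $0<\delta\le1$, some memoryless source drifting geometrically at rate $\delta$ has $R_n\gtrsim\delta^{2/3}$.*

*(c) Suppose $n$ is large, $\tau\le n^{1/4}$, and $R_n\le n^{-1/2}$ on fair coin flips. Then some $(1,0,\tau)$-regular source has $R_n\gtrsim\min\{1,\ln n/(\tau+1)\}$.*

*Proof.* Use independent bits with means $1/2+b_t$, where $b_t=0$ unless specified. Suppose two sources have $b_n=\pm b$, and their laws of $x_{<n}$ have divergence at most 1. By Pinsker's inequality those laws overlap in mass at least $1/4$, and one of the two sources has $R_n\gtrsim b^2$. For $|b_t|\le1/4$, bit $t$ contributes at most $22b_t^2$ to the divergence.

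For (a), use the pair $b_n=\pm\sqrt\eta/2$ and, separately, the pair $b_t=\pm1/(8\sqrt{\tau+1})$ for $t\ge n-\tau$. For (b), use $b_t=\pm\frac18\max\{0,\delta^{1/3}-\delta(n-t)\}$ for $t\le n$.

For (c), put $b_t=b=\frac18\min\{1,\sqrt{\ln n/(\tau+1)}\}$ for $t\ge n-\tau$. Under fair flips, the event $\hat p_n(1)\ge(1+b)/2$ has probability at most $2n^{-1/2}b^{-2}\lesssim n^{-1/4}$. The likelihood ratio of $x_{<n}$ has second moment $(1+4b^2)^\tau\le n^{1/16}$. By Cauchy-Schwarz, the event has probability $o(1)$ under the biased source too. Hence that source has $R_n\gtrsim b^2$. □

**Example 10.** The code must be given a bound on $k$. Suppose one binary code achieved
$$R_n\le C(k\ln n)^C\big(\eta+1/(\tau+1)\big)$$
for all $k$ and all large $n$, with $C\ge1$. Let $r=\lfloor n^{1/(2C)}\rfloor$, and for $t<n$ let $x_t=1$ exactly when $r$ divides $n-t$.

Continuing with $x_n=1$ gives an $(r,0,n-1)$-regular source. Continuing with $x_n=0$ gives a $(1,0,r-1)$-regular source. Both bounds tend to zero. But the two sources have the same past, so one of the redundancies is at least $\ln2$.

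## 3 Discounted Estimation

We now take binary letters and observable states, $z_{t+1}=f(z_t,x_t)$, where $f$ and $z_1$ are known. For example, the state may be the last $d$ bits. We call such states *contexts*.

In the fixed-rate form of adaptive context tree weighting (O'Neill et al. 2012), each context keeps KT counts and multiplies them by $1-\gamma$ after each update. Sunehag et al. (2012) proposed carrying their memoryless bounds over to this estimator. The next example shows that the rate $\delta^{2/3}$ does not carry over, even when $\gamma$ is tuned to $\delta$.

**Example 11.** Let the context be the previous bit. For every $\gamma\in(0,1)$ and $\delta\in(0,1]$, and all large $n$, some first-order source drifting geometrically at rate $\delta$ gives this estimator $R_n\gtrsim\sqrt\delta$.

First, the total count in a context is at most $1/\gamma-1$. So the all-ones source has $R_n\ge\gamma/2$, which settles the case $\gamma>1/4$.

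For $\gamma\le1/4$, put $H=\lceil4/\delta\rceil$, $a=e^{-4}/2<0.01$ and $v=\min\{1,1/(\gamma H)\}/100$. Let a zero be followed by a one with probability $v$. Let a one be followed by a one at time $t\le n$ with probability $\max\{a,e^{-\delta(n-t)}/2\}$. Start the chain in equilibrium for the parameters $v$ and $a$. Then $\mathbb P(x_t=1)\le2v$ for all $t$.

Up to time $n-H$ the chain is stationary and reversible. So, given $x_{n-H}=0$, the bits seen in context 1, read backwards, are a zero followed by independent Bernoulli($a$) bits, cut off at the start of the data. Let $c_1$ be the discounted count of ones in context 1 after $x_{n-2}$. It follows that
$$\mathbb E[\gamma c_1\mathbf 1\{x_{n-H}=0\}]\le a+2v\gamma H\le0.03 .$$
Hence, with probability at least $0.7$, we have $x_{n-2}=0$ and $\gamma c_1\le1/8$.

The total count in context 1 tends in probability to $1/\gamma-1$ as $n\to\infty$. So for large $n$, with probability at least $v/2$, we have $x_{n-1}=1$ and $\hat p_n(1)\le1/3$, while $p_n(1)=1/2$. Thus $R_n\gtrsim v\gtrsim\min\{1,\delta/\gamma\}$. The larger of $\gamma$ and $\min\{1,\delta/\gamma\}$ is at least $\sqrt\delta$.

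The failure occurs because a rarely visited context must forget more per visit than a frequent one. Each context can choose its own rate by Lepski's (1990) rule.

For each context and each power of two $m\le N$, keep a number $\hat\theta_m$, initially $1/2$. When the context is followed by the bit $x$, update
$$\hat\theta_m\leftarrow(1-1/m)\,\hat\theta_m+x/m .$$
We identify a number in $[0,1]$ with the Bernoulli law of that mean. To predict, take the largest $m$ such that, in the current context,
$$h^2(\hat\theta_m,\hat\theta_{m'})\le4C_1\Lambda/m'\qquad\text{for all } m'\le m.$$
Here $C_1$ is a sufficiently large absolute constant. Use $q=\hat\theta_m$ in (4). This code stores $O(\Lambda)$ numbers per context and takes $O(\Lambda^2)$ arithmetic operations per bit.

**Theorem 12.** *Let there be $k$ contexts, and let $\tau\le\min(W,n-1)$. Suppose there are parameters $\theta_z$ with $h^2(p_t,\theta_{z_t})\le\eta$ almost surely for $n-\tau\le t\le n$. Then this discounted code satisfies*
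$$R_n\lesssim k^2\Lambda^4\Big(\frac1{\tau+1}+k\Lambda^3\eta\Big).$$

*Proof.* The source is regular with the kernel that emits according to $\theta_z$ and moves by $f$. Every kernel $T^\circ$ in Lemma 4 also moves by $f$. So it suffices to prove $B$-accuracy with $B\lesssim k^2\Lambda^3$ on the runs of such kernels.

In such a run, the bits emitted at successive visits to a context are an initial segment of an independent Bernoulli($\theta$) sequence, where $\theta$ is the parameter of that context. After $v\ge m\Lambda$ visits, the value that $\hat\theta_m$ had before the run carries weight at most $1/N$. The new bits have weights at most $1/m$, with sum of squares at most $1/m$. By Bernstein's inequality, except with probability $N^{-3}$,
$$|\hat\theta_m-\theta|\lesssim\sqrt{\theta(1-\theta)\Lambda/m}+\Lambda/m .$$
This implies $h^2(\hat\theta_m,\theta)\le C_1\Lambda/m$. Except with probability $1/N$, the bound holds simultaneously for all contexts, all $m$ and all $v$ with $m\Lambda\le v\le W$.

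Let $V$ be the number of visits to $z_n$ at times $n-\ell,\dots,n-1$. On the event just described, if $V\ge\Lambda$, the largest power of two $m_*\le V/\Lambda$ passes the test. The chosen $m$ is then at least $m_*$, so
$$h^2(p^\circ,q)\le9C_1\Lambda/m_*\lesssim\Lambda^2/(V+1).$$
The final bound is trivial if $V<\Lambda$.

It remains to bound $\mathbb E^\circ[1/(V+1)]$. For a path started at time 0, let $V_j$ count the earlier visits to the state occupied at time $j$. On every path, $\sum_{j\le\ell}1/(V_j+1)\le k(1+\ln(\ell+1))$. Counting only the visits in the last $j$ steps can only decrease $V$. Sum over the possible values $a$ of $z_{n-j}$ and average over $j$ to obtain
$$\mathbb E^\circ\frac1{V+1}\le\frac1{\ell+1}\sum_{a}\mathbb E_a\sum_{j=0}^\ell\frac1{V_j+1}\lesssim\frac{k^2\Lambda}{\ell+1},$$
where $\mathbb E_a$ refers to the chain started at $a$. The exceptional event and the smoothing add $O(1/N)$. □

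## 4 Implications for Compression and for Detecting Change Points and Outliers

In this section we use the deterministic code of Theorem 1 with $W=n$ at time $n$. The notation $\tilde O$ hides factors polynomial in $k$, $A$ and $\ln n$.

**Compression.** Suppose a file of $n$ letters comes from a $k$-state source with drift rate $\delta$, outlier rate $\varepsilon$ and $J$ jumps at fixed times. Summing Corollary 8 bounds the total redundancy by
$$\tilde O\big(n\delta^{2/3}+n\varepsilon+J+1\big).$$
The one-step bound also says where this cost falls. A jump contributes $\tilde O(1/(\tau+1))$ to the bound for the letter $\tau$ steps later, however long the preceding segment was.

**Detecting outliers.** Let $U=\ln(p_n(x_n)/\hat p_n(x_n))$. This is the difference between the score $-\ln\hat p_n(x_n)$ and the score of an observer who knows the source. Since $\mathbb Ee^{-U}\le1$, we have $\mathbb E[U-1+e^{-U}]\le R_n$. Markov's inequality then gives
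$$\mathbb P(|U|\ge a)\le3R_n/a^2\qquad\text{for } 0<a\le1 .$$
So at each time where the bound of Corollary 8 is small, the two scores agree closely with high probability.

**Detecting change points.** Suppose a detector examines the $m$ letters from time $n$ on, for instance through their total code length. Suppose its alarm has probability at most $\alpha$ under the code's own conditional law for those letters. By the chain rule, the expected divergence of that law from the true one is $R_n+\dots+R_{n+m-1}$. Since $h^2\le KL$,
$$\sqrt{\mathbb P(\text{alarm})}\le\sqrt\alpha+\sqrt{R_n+\dots+R_{n+m-1}} .$$
If $m\le n$ and the hypotheses of Corollary 8 hold from time $n-\tau$ to the end of the block, the false alarm probability is therefore at most
$$2\alpha+\tilde O\Big(m\Big(\delta^{2/3}+\varepsilon+\frac1{\tau+1}\Big)\Big).$$
The detector can thus be calibrated from the code alone, without knowing the drift rate, the time of the last jump or a mixing time.

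## 5 Conclusion

Given a bound on the number of states, a one-step redundancy bound of the form $\eta+1/\tau$ extends from Bernoulli sources with a chosen window to all hidden Markov sources with all windows at once. The price is a factor polynomial in the number of states, the alphabet size and $\ln n$. Both the bound on the number of states and some logarithmic factor are necessary. For binary sources with known contexts, discounting attains a bound of the same form when each context chooses its own rate. The optimal powers of $k$, $A$ and $\ln n$ remain open.
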